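# Relax then Overcompensate: On When a Compensation Is Worse than Its Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

The REC-I algorithm of Choi and Darwiche bounds a MAP value by relaxing $k$ equivalence constraints and then compensating for them. Its authors showed that the bound is no worse than the relaxation when $k=1$, and left the general case open. We show that, for the algorithm started from the relaxation, the guarantee holds on all models exactly when $k\le2$. More generally, it holds whenever each connected component of the relaxation contains at most $k+2$ ends of relaxed constraints. For every larger even number of ends up to $2k$, and every damping factor in $(0,1)$, we construct a model with positive factors on which the algorithm converges to a bound strictly worse than the relaxation. For each $k\ge3$ we also give one model, with zero entries, on which the reported value tends to $+\infty$ under every constant damping factor. Finally, we determine the worst case over all fixed points of positive models.

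## 1 Introduction

Removing equivalence constraints from a graphical model gives a simpler model, whose MAP value bounds the original one from above. Choi and Darwiche [1] proposed to tighten this bound by adding a unary factor at each end of each removed constraint. One choice of these factors gives max-product belief propagation. Another, called REC-I, always gives an upper bound.

The least one could ask of such a compensation is that it be as good as the relaxation. This was proved in [1] for one relaxed constraint. For several constraints it was observed in experiments and left open. The question has two readings: it may concern the compensation that the algorithm of [1] finds, or all solutions of the REC-I equations.

We answer both. For the algorithm, what matters is the largest number of constraint ends in one component of the relaxation. If this number is at most $k+2$, then no iterate is worse than the relaxation. This covers all models with $k\le2$, and all fully disconnected relaxations. If it is even and exceeds $k+2$, then the algorithm can start from an exact relaxation and converge to an inexact bound. Three constraints and a tree-structured relaxation are enough. For arbitrary solutions of the equations, the guarantee already fails at $k=2$.

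All proofs appear in the Appendix.

## 2 Compensations

Let $f(\mathbf x)$ be the sum of the log factors that remain after $k\ge1$ equivalence constraints are relaxed. We write $\mathsf{r\text{-}map}^\star$ for the maximum of $f$, and $\mathsf{map}^\star$ for its maximum over *valid* assignments, those that satisfy the constraints. A model is *positive* if $f$ is finite everywhere.

Each relaxed constraint has two *ends*. A *port* $p$ is an end together with a state of its variable, and $\bar p$ is the port with the same state at the opposite end. An assignment $\mathbf x$ uses $2k$ ports, and we write $p\in\mathbf x$ for these. We assume that each port is used by some assignment of finite value.

Each port carries a parameter $\theta_p$. For a *scale* $\sigma>k$, let

$$u(\mathbf x)=\frac1\sigma\Big(f(\mathbf x)+\sum_{p\in\mathbf x}\theta_p\Big),\qquad u_p=\max_{\mathbf x\ni p}u(\mathbf x),\qquad u^\star=\max_{\mathbf x}u(\mathbf x).$$

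The update and the reported value are

$$(T\theta)_p=u_{\bar p}-\theta_{\bar p},\qquad B(\theta)=(\sigma-k)\,u^\star. \tag{1}$$

A *compensation* is a fixed point of $T$, so that $u_p=u_{\bar p}=\theta_p+\theta_{\bar p}$. At a compensation, every valid $\mathbf x$ has $f(\mathbf x)\le(\sigma-k)u(\mathbf x)$, and hence $\mathsf{map}^\star\le B$.

The *run* with damping $q$ is

$$\theta^0_p=\frac{\mathsf{r\text{-}map}^\star}{2(\sigma-k)},\qquad \theta^{t+1}=(1-q)\,\theta^t+q\,T\theta^t. \tag{2}$$

We write $B_t=B(\theta^t)$, so that $B_0=\mathsf{r\text{-}map}^\star$.

REC-I is the case $\sigma=k+1$. Equation 2 is then Algorithm 1 of [1] with its suggested initialization; the damping used there is $q=\frac12$. We allow other scales in order to find the smallest one that is always safe.

## 3 Load

### 3.1 Intuitions: Momentum

Let primes denote successive undamped updates. Equation 1 gives $\theta''_p-\theta_p=u'_{\bar p}-u_p$, and therefore

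$$u''(\mathbf x)=u(\mathbf x)+\frac1\sigma\sum_{p\in\mathbf x}\big(u'_{\bar p}-u_p\big). \tag{3}$$

Suppose that $\mathbf x$ is the best assignment at each of its ports, and let $A$ be the average of the $2k$ values $u'_{\bar p}$. For REC-I, Equation 3 becomes

$$u''(\mathbf x)=A+\frac{k-1}{k+1}\big(A-u(\mathbf x)\big).$$

For $k=1$ this is plain averaging. For larger $k$ the update moves past the average, as a momentum method does. We need to know whether it can move past $\mathsf{r\text{-}map}^\star$.

### 3.2 A General Guarantee

The *load* of a relaxation is the largest number of ends in one of its connected components. It is at most $2k$.

**Theorem 1** *If the load is at most $\sigma+1$, then $B_t\le\mathsf{r\text{-}map}^\star$ for all $t$. This holds for any damping factors in $[0,1]$, which may vary between iterations.*

For REC-I, the condition is a load of at most $k+2$. It holds if each component contains both ends of at most two constraints. In particular, it holds for the fully disconnected relaxations used in most of the experiments of [1].

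The conclusion cannot be strengthened to a monotone decrease.

**Proposition 1** *There is a positive model with $k=2$ on which the REC-I run with $q=\frac12$ has $B_{t+1}>B_t$ for infinitely many $t$.*

## 4 Overcompensation

### 4.1 Intuitions: A Path and a Latch

Take a component with $2d$ ends, and arrange groups of its assignments along a path. Each group faces its successor through $2d-1$ ports and its predecessor through one. When $\sigma<2d-1$, the response of a long path to a disturbance changes sign. A group that starts below $\mathsf{r\text{-}map}^\star$ can then rise above it for a while.

To make this error permanent, we add a *latch*: a group of invalid assignments that can satisfy the fixed-point equations at any level. It starts at $\mathsf{r\text{-}map}^\star$ and shares ports with the first group of the path. The overshoot lifts the latch, and nothing lowers it afterwards.

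### 4.2 The Threshold

**Theorem 2** *Let $d\le k<\sigma<2d-1$, with $d$ an integer, and let $0<q<1$. There is a $b>0$ such that, for every $\epsilon\ge0$, some positive model with $k$ relaxed constraints has the following properties:*

1. *its relaxation is a forest of load $2d$, with $\mathsf{r\text{-}map}^\star=\mathsf{map}^\star+\epsilon$;*
2. *the run converges to a compensation with $B=\mathsf{r\text{-}map}^\star+b$.*

The error measure of [1], $(B-\mathsf{map}^\star)/(\mathsf{r\text{-}map}^\star-\mathsf{map}^\star)$, is thus unbounded even at convergence.

Call the algorithm *safe* on a class of models if $B_t\le\mathsf{r\text{-}map}^\star$ for every $t$ and every model in the class.

**Corollary 1** *Fix $0<q<1$, and consider the models with $k$ relaxed constraints.*

1. *REC-I is safe on all of them iff $k\le2$.*
2. *For even $D\le2k$, REC-I is safe on those of load at most $D$ iff $D\le k+2$.*
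3. *A scale $\sigma>k$ is safe on all of them iff $\sigma\ge2k-1$.*

*The same equivalences hold if safety is required only of the limits of convergent runs on positive models.*

### 4.3 Damping

The model of Theorem 2 depends on $q$. One might still hope that any given model behaves well under enough damping. This is also false.

**Theorem 3** *For REC-I and each $k\ge3$, there are two models with tree-structured relaxations and $\mathsf{r\text{-}map}^\star=\mathsf{map}^\star$, such that:*

1. *on the first, which has zero entries, $B_t\to+\infty$ exponentially fast for every $q\in(0,1]$;*
2. *on the second, which is positive, the run fails to converge and has $\limsup_tB_t>\mathsf{r\text{-}map}^\star$, for all but countably many $q\in(0,\frac12]$.*

## 5 Arbitrary Compensations

We now turn to all solutions of the fixed-point equations, whether or not the run finds them.

**Theorem 4** *Let a positive model have $k$ relaxed constraints, and let $\Delta=\max f-\min f$. Every compensation, at any scale $\sigma>k$, satisfies*

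$$B\le\mathsf{r\text{-}map}^\star+(k-1)\Delta.$$

*For all $k$, $\sigma$ and $\Delta$, equality is attained in a model over binary variables with $\mathsf{r\text{-}map}^\star=\mathsf{map}^\star$.*

For $k=1$ this is the guarantee of [1]. For $k=2$, harmful REC-I compensations exist, but by Theorem 1 the run never converges to one. For $k\ge3$ it can.

## 6 Discussion

The closest earlier result is the one-constraint guarantee of [1]. A specialized iteration for Max-SAT appears in [2]. Choi and Darwiche later cast dual decomposition as a different compensation scheme, with monotone sequential updates [3]. Monotonicity and convergence are also known for sequential methods such as TRW-S and max-sum diffusion [4, 5]. These results do not cover the parallel REC-I updates. Kolmogorov [4] observed that the original tree-reweighted updates need not improve their bound. For Gaussian belief propagation, Watanabe [6] gives a fixed point that is unstable under every damping.

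Our constructions draw on two known phenomena. First, convex max-product methods have locally consistent fixed points that are not dual optimal [4, 7]. The latch and the example of Theorem 4 are of this kind; the work in Theorem 2 lies in driving the prescribed run up to one. Second, reweighted min-sum acts as a momentum method on consensus problems [8], and accelerated value iteration can be unstable on non-reversible chains [9, 10]. Equation 3 and the ring used for Theorem 3 bring these ideas to compensation. The factorization in Lemma 3 resembles that of Szegedy's walks [11].

Some cases remain. For REC-I, the only load we do not classify is $k+3$ with $k\ge4$ even. The models of Theorems 2 and 3 use variables with many states, and we do not know the threshold for binary variables. Finally, Theorem 1 does not assert convergence.

## References

[1] A. Choi and A. Darwiche. Relax then compensate: On max-product belief propagation and more. In *NIPS*, 2009.

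[2] A. Choi, T. Standley, and A. Darwiche. Approximating weighted Max-SAT problems by compensating for relaxations. In *CP*, 2009.

[3] A. Choi and A. Darwiche. Dual decomposition from the perspective of relax, compensate and then recover. arXiv:1504.01173, 2015.

[4] V. Kolmogorov. Convergent tree-reweighted message passing for energy minimization. *IEEE TPAMI*, 2006.

[5] V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. In *ICML*, 2024.

[6] Y. Watanabe. Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points. arXiv:2611.29381, 2026.

[7] Y. Weiss, C. Yanover, and T. Meltzer. MAP estimation, linear programming and belief propagation with convex free energies. In *UAI*, 2007.

[8] P. Rebeschini and S. Tatikonda. Accelerated consensus via min-sum splitting. In *NIPS*, 2017.

[9] V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. arXiv:1905.09963, 2019.

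[10] M. Akian, S. Gaubert, Z. Qu, and O. Saadi. Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. arXiv:2009.10427, 2020.

[11] M. Szegedy. Quantum speed-up of Markov chain based algorithms. In *FOCS*, 2004.

[12] P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

## Appendix

Adding a constant $c$ to $f$ adds $c/(2(\sigma-k))$ to every parameter of the run, and $c$ to every $B_t$. We therefore take $\mathsf{r\text{-}map}^\star=0$ and $\theta^0=0$ throughout.

### A Proof of Theorem 1

Partition the relaxation into *blocks* $C$, each a union of components. Let $D_C$ be the number of ends in $C$, and write $f=\sum_Cf_C$ with $\max f_C=0$. For an assignment $\mathbf x$ of a single block, put

$$\tilde u(\mathbf x)=\frac1\sigma\Big(f_C(\mathbf x)+\sum_{p\in\mathbf x}\theta_p\Big).$$

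Define $\tilde u_p$ and $\tilde u_C^\star$ by maximizing within the block. The *local run* $\tilde\theta^t$ starts at $0$ and uses the update $(\tilde T\theta)_p=\tilde u_{\bar p}-\theta_{\bar p}$, with the same damping as the run.

**Lemma 1** *For each end $e$ there are numbers $\kappa_e^t$ such that $\theta_p^t=\tilde\theta_p^t+\kappa_e^t$ for all ports $p$ at $e$. With $K_t=\sum_e\kappa_e^t$, and $C(e)$ the block of $e$,*

$$u^\star=\sum_C\tilde u_C^\star+\frac{K_t}\sigma,\qquad \kappa_{\bar e}^{t+1}=(1-q)\kappa_{\bar e}^t+q\big(u^\star-\tilde u_{C(e)}^\star-\kappa_e^t\big), \tag{4}$$

$$K_{t+1}=\Big(1-2q+\frac{2qk}\sigma\Big)K_t+q\sum_C(2k-D_C)\,\tilde u_C^\star. \tag{5}$$

*Here $u^\star$ is evaluated at $\theta^t$, and $\tilde u_C^\star$ at $\tilde\theta^t$.*

**Proof** We use induction, starting from $\kappa^0=0$. The blocks are maximized independently. This gives the formula for $u^\star$, and also $u_p=\tilde u_p+u^\star-\tilde u_{C(e)}^\star$. Substituting in the update gives the recurrence in (4). Summing it over all ends gives (5). ∎

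**Lemma 2** *If $D_C\le\sigma+1$ for all blocks, then $\tilde u_C^\star\le0$ throughout the local run.*

**Proof** A block without ends has $\tilde u_C^\star=0$. For any other block, an assignment $\mathbf x$ of finite value, and a port $p\in\mathbf x$, define

$$\Omega(\mathbf x,p)=f_C(\mathbf x)+\sum_{r\in\mathbf x\setminus p}\tilde u_{\bar r}-\sum_{r\in\mathbf x}\theta_{\bar r}.$$

Let $\mathcal K$ be the set of $\theta$ at which all $\tilde u_p\le0$ and all $\Omega(\mathbf x,p)\le0$. These functions are convex in $\theta$, so $\mathcal K$ is convex. It contains $0$. It therefore suffices to show that $\tilde T\mathcal K\subseteq\mathcal K$.

Let $\theta\in\mathcal K$, and let primes denote values at $\tilde T\theta$. We have $\sigma\tilde u'(\mathbf x)=\Omega(\mathbf x,p)+\tilde u_{\bar p}$. Maximizing over $\mathbf x\ni p$ gives $\tilde u'_p\le\tilde u_{\bar p}/\sigma\le0$. Using this bound, and then $\tilde u(\mathbf x)\le\tilde u_r\le0$ for $r\in\mathbf x$, we get

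$$\begin{aligned}
\Omega'(\mathbf x,p)&=\sigma\tilde u(\mathbf x)-\sum_{r\in\mathbf x}\tilde u_r+\sum_{r\in\mathbf x\setminus p}\tilde u'_{\bar r}\\
&\le\sigma\tilde u(\mathbf x)-\tilde u_p-\Big(1-\frac1\sigma\Big)\sum_{r\in\mathbf x\setminus p}\tilde u_r\\
&\le\Big(1-\frac1\sigma\Big)(\sigma+1-D_C)\,\tilde u(\mathbf x)\le0.\qquad∎
\end{aligned}$$

If $\sigma\le2k$, take the components as blocks. The coefficients in (5) are nonnegative, so Lemma 2 gives $K_t\le0$, and (4) gives $u^\star\le0$. If $\sigma>2k$, take the whole relaxation as one block. The local run is then the run itself, and Lemma 2 applies directly. Neither argument needs $q$ to be constant. ∎

### B Pattern Models

Take a finite set of *types* with an involution $s\mapsto\bar s$. A *pattern* $\pi$ is a multiset of $2d$ types, written as a monomial, together with a weight $f_\pi$. Given a list of patterns in which every type occurs, we build a model as follows.

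The variables $X_1,\dots,X_d,Y_1,\dots,Y_d$ have the types as states, and the relaxed constraints are $X_i\equiv Y_i$. We give port $(X_i,s)$ the type $s$, and port $(Y_i,s)$ the type $\bar s$. A hub variable $Z$ has one state for each pattern $\pi$ and each arrangement of its types on the $2d$ ends, with log factor $f_\pi$. Each other variable is joined to $Z$ by a log factor that is $0$ if the variable has the state prescribed by $Z$, and $-M$ otherwise. The relaxation is a star.

For $M=\infty$, induction shows that the parameters of the run depend only on type, and follow

$$v_\pi=\frac1\sigma\Big(f_\pi+\sum_{s\in\pi}\theta(s)\Big),\qquad u(s)=\max_{\pi\ni s}v_\pi,\qquad (T\theta)(s)=u(\bar s)-\theta(\bar s).$$

If this run is bounded, then for large finite $M$ no assignment that pays $M$ attains any maximum. We then obtain a positive model with the same run.

We always include a fresh type $V=\bar V$ and the pattern $V^{2d}$, which gives a valid assignment. Its parameter evolves on its own, and its value converges to $f_{V^{2d}}/(\sigma-d)$.

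We also use the following fact. If the update is affine, then

$$\theta^t=\sum_{s=0}^t\binom ts q^s(1-q)^{t-s}\,T^s\theta^0. \tag{6}$$

In particular, damping replaces each characteristic root $z$ by $1-q+qz$.

**Proof of Proposition 1** Take $d=2$ and $\sigma=3$. Use the patterns $S_1^3H$ and $S_2^3\bar H$, with weights $0$ and $-2$, where $\bar S_i=S_i$. Give $V^4$ a weight so low that it never attains $u^\star$.

By (3), the values of the two patterns obey $3v_1''=3v_1'+v_2'-v_1$, and symmetrically for $v_2$. After damping, their sum has characteristic roots $1$ and $\frac23$. Their difference, which starts nonzero, has roots $(4\pm i\sqrt2)/6=2^{-1/2}e^{\pm i\varphi}$. Hence

$$B_t=c_1+c_2(2/3)^t+c_3\,2^{-t/2}\,|\cos(t\varphi+\psi)|,\qquad c_3>0.$$

Since $\cos2\varphi=\frac79$, the ratio $\varphi/\pi$ is irrational. So along a subsequence the cosine tends to $0$, while its next absolute value tends to $\frac13$. As $2^{-1/2}>\frac23$, we get $B_{t+1}>B_t$ infinitely often. The two values converge geometrically to a common limit, so the parameters are bounded and $M$ can be finite. ∎

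### C Proof of Theorem 2

We first take $k=d$. Put $a=2d-1$ and $\tau=2d-\sigma$. The hypotheses give $a\ge3$ and $2\le d<\sigma<a$.

The types are $H_0,\dots,H_n$, $L_0,\dots,L_n$ and $H_*$, with

$$\bar H_j=L_{j+1}\ \ (j<n),\qquad \bar H_n=H_n,\qquad \bar H_*=L_0.$$

The *path* consists of the patterns $H_j^aL_j$, with weights $f_j$ and values $v_j$. The *latch* is $H_*^aL_0$, with weight $0$ and value $v_*$. The pattern $V^{2d}$ has weight $-\epsilon$, and no other pattern has a valid arrangement.

We first study the *clamped path*, in which the latch is removed and $\theta(L_0)$ is held at $0$. Its update is affine, and its run from $0$ is linear in $(f_0,\dots,f_n)$. Let $U$ be the linear part of the update, and use the norm

$$\|\theta\|^2=\sum_{j=0}^na^{j+1}\theta(H_j)^2+\sum_{j=1}^na^j\theta(L_j)^2.$$

**Lemma 3** *We have $\|U\|\le1$. For any weights, the damped clamped path converges, and all $v_j$ tend to*

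$$v=\frac1N\sum_{j=0}^na^jf_j,\qquad N=\sigma-\frac a2+(\sigma-d)\sum_{j=1}^na^j.$$

*It also converges if the weights vary with time and converge geometrically.*

**Proof** The map $U$ is a map within each pattern, followed by the swap $s\leftrightarrow\bar s$. The swap is an isometry. Within pattern $j\ge1$ the map is $\frac{2d}\sigma\Pi-I$, where $\Pi$ is the orthogonal projection onto constants. Within pattern $0$ it is multiplication by $a/\sigma-1$. These have norm at most $1$, so $\|U\|\le1$.

Thus $\Phi=(1-q)I+qU$ has bounded powers, and its eigenvalues other than $1$ lie in the open unit disk. So $\Phi^t$ converges.

The fixed points are the vectors with $\theta(H_j)=v/2+\lambda_j$ and $\theta(L_{j+1})=v/2-\lambda_j$, where $\lambda_n=0$ and all $v_j$ equal $v$. The last condition reads

$$(\sigma-a/2)v=f_0+a\lambda_0,\qquad (\sigma-d)v=f_j+a\lambda_j-\lambda_{j-1}\quad(j\ge1). \tag{7}$$

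Summing with weights $a^j$ determines $v$, and back substitution determines $\lambda$. So a fixed point exists, and the run converges. Geometrically converging weights add a summable perturbation, which preserves convergence because $\Phi^t$ converges. ∎

Let $\gamma_t$ be the value of $v_0$ at time $t$ in the damped clamped path with weights $(1,0,\dots,0)$. Let $\nu_t$ be the same for weights $(1,\dots,1)$. Write $\gamma_t^\circ$ and $\nu_t^\circ$ for their undamped versions. By Lemma 3, $\gamma_t\to1/N>0$.

**Lemma 4** *If $n$ is large, then $\nu_t\ge1/\sigma$ for all $t$.*

**Proof** Let $\theta^*$ be the fixed point for the weights $(1,0,\dots,0)$, so that $v=1/N$. By (7), $-a^{j+1}\lambda_j=(\sigma-d)v\sum_{i>j}a^i$, and hence $|\lambda_j|\le a^{-j-1}$. This gives $\|\theta^*\|^2\le2/(a-1)+O(a^{-n})$. Since $\|U\|\le1$,

$$|\gamma_t^\circ|\le\frac1N+\frac{\sqrt a}\sigma\|\theta^*\|\le\frac{\sqrt3}2+o(1)\qquad(n\to\infty),$$

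uniformly in $t$. So $\gamma_t^\circ\le1$ for all $t$ once $n$ is large.

Define an increasing sequence by $\vartheta_0=0$ and $\vartheta_{t+1}=(1+\tau\vartheta_t)/\sigma$. Under the time-varying weights $(1+\vartheta_t,1,\dots,1)$, the undamped clamped path has all free parameters equal to $\vartheta_t$, and all values equal to $\vartheta_t+\vartheta_{t+1}$. By superposition,

$$\vartheta_t+\vartheta_{t+1}=\nu_t^\circ+\sum_{s=1}^t(\vartheta_s-\vartheta_{s-1})\gamma^\circ_{t-s}\le\nu_t^\circ+\vartheta_t.$$

Thus $\nu_t^\circ\ge\vartheta_{t+1}\ge1/\sigma$, and (6) carries this over to $\nu_t$. ∎

**Lemma 5** *If $n$ is large, then $\gamma_t<0$ for some $t$.*

**Proof** A disturbance advances at most one pattern per step. So for $t<n$ the value $\gamma_t$ is that of the infinite path, and it suffices to treat the infinite path.

For the undamped run and large $|z|$, write $\hat v_j=\sum_tv_j^t\,z^{-t-1}$, and similarly for $\theta$. The updates give

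$$(z^2-1)\,\hat\theta(H_j)=z\hat v_{j+1}-\hat v_j,\qquad (z^2-1)\,\hat\theta(L_{j+1})=z\hat v_j-\hat v_{j+1}.$$

With $Q=\sigma z^2+\tau$, it follows that

$$(Q-1)\hat v_0=z+1+az\hat v_1,\qquad Q\hat v_j=z(a\hat v_{j+1}+\hat v_{j-1})\quad(j\ge1).$$

For large $|z|$ the $\hat v_j$ are bounded in $j$. So $\hat v_j=\zeta^j\hat v_0$, where $\zeta$ is the small root of $az\zeta^2-Q\zeta+z=0$. Hence

$$\hat v_0=\Gamma(z):=\frac{2(z+1)}{Q-2+\sqrt{Q^2-4az^2}}.$$

We claim that $\Gamma$ is analytic at every real $z$. For real $z$ we have $Q>0$ and $Q^2\ge4\sigma\tau z^2$. Also

$$\sigma\tau-a=(\sigma-1)(a-\sigma)>0,$$

which is where the threshold enters. So the radicand is positive. If the denominator vanished, squaring would give $(a-\sigma)(z^2-1)=0$. But $z^2=1$ gives $Q=2d>2$, and the denominator is then positive. This proves the claim.

By (6), for large $w$,

$$\sum_t\gamma_tw^{-t-1}=\frac1q\,\Gamma\Big(\frac{w-1+q}q\Big).$$

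Suppose that all $\gamma_t\ge0$. Pringsheim's theorem [12, Theorem IV.6] states that a power series with nonnegative coefficients and finite positive radius of convergence $R$ is singular at $R$. The right side is analytic at all real $w$. So the series converges, and the identity holds, for every $w>0$. As $w\downarrow0$, the left side is at least $\gamma_0/w=1/(\sigma w)$, while the right side stays bounded. This is a contradiction. ∎

**Lifting the latch.** Fix $n$ as in Lemmas 4 and 5. Choose $t_1$ with $\gamma_t>0$ for all $t\ge t_1$, and let $c_0=\max_t(-\gamma_t/\nu_t)>0$. For a small $\eta\in(0,c_0/2)$, put $c=c_0-\eta$ and

$$f_0=-1-c,\qquad f_1=\dots=f_n=-c.$$

Then $\mathsf{r\text{-}map}^\star=0$ and $\mathsf{map}^\star=-\epsilon$. In the clamped path, $v_0$ takes the values $h_t=-\gamma_t-c\nu_t$, which satisfy

$$h_t\le\eta\nu_t\ \text{ for all }t,\qquad h_t>0\ \text{ for some }t,\qquad h_t\le-\frac{c_0}{2\sigma}\ \text{ for }t\ge t_1. \tag{8}$$

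In the full model, $L_0$ is the only type that occurs in two patterns. At time $t$ we have $u(L_0)=v_*+g_t$, where $g_t=\max(0,v_0-v_*)$. The run therefore follows the affine system in which $u(L_0)=v_*$, except that step $t$ adds an increment $qg_t$ to $\theta(H_*)$. Without the increments, the latch parameters stay at $0$ and $v_0-v_*=h_t$.

Consider the response of the affine system to one increment. Put $\delta=\theta(H_*)-\theta(L_0)$ and $\Sigma=\theta(H_*)+\theta(L_0)$. The system preserves $\delta$, and updates

$$\Sigma\leftarrow(1-2q)\Sigma+2qv_*,\qquad v_*=\frac{d\,\Sigma+(d-1)\delta}\sigma.$$

So the latch converges geometrically, with $v_*\to(d-1)\delta/(\sigma-d)$. The path sees $\theta(L_0)$ as a change in $f_0$, and converges by Lemma 3. In particular, the response is bounded. Hence there is a constant $A$, independent of $\eta$, with

$$g_t\le\max\Big(0,\ h_t+A\sum_{s<t}g_s\Big).$$

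The first part of (8) now gives $\sum_{t<t_1}g_t=O(\eta)$. For small $\eta$, the third part and induction give $g_t=0$ for all $t\ge t_1$. By the second part, the $g_t$ cannot all vanish.

There are thus finitely many increments, so the run converges, and

$$v_*\to\frac{(d-1)\,q}{\sigma-d}\sum_tg_t>0.$$

The limit is a fixed point, by continuity of $T$. Its value $u^\star$ is positive and does not depend on $\epsilon$. The run is bounded, so $M$ can be finite.

**More constraints.** If $k>d$, add $k-d$ constraints between pairs of new, isolated variables with log factors $0$. Take the components as blocks in Lemma 1. On the star, the local run is the run just analyzed. On the new variables it stays at $0$.

By (5), $K_t$ converges to a nonnegative limit. So $u^\star$ converges to a positive limit, again independent of $\epsilon$. The two ends of each constraint have equal values of $\tilde u^\star_C$, so (4) gives $\kappa_e^t=\kappa_{\bar e}^t$. These shifts converge because $|1-2q|<1$. Hence the whole run converges. ∎

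Corollary 1 follows from Theorems 1 and 2, with $d=k$ in parts 1 and 3, and $d=D/2$ in part 2.

### D Proof of Theorem 3

Let $d=k$, $\sigma=k+1$ and $m=k-2$. Take types $H_j,L_j,S_j$ for $j\in\mathbb Z_n$, with $\bar H_j=L_{j+1}$ and $\bar S_j=S_j$. Denote their parameters by $\alpha_j,\beta_j,s_j$.

Pattern $(j,i)$ is $H_j^\sigma L_jS_i^m$, with weight $f_j-[i\ne j]$. Here $f_0=-\epsilon$ for a small $\epsilon>0$, and $f_j=0$ otherwise. The pattern $V^{2k}$ has weight $0$. The first model has only the diagonal patterns $(j,j)$, and the second has all of them. In both, $v_j$ is the value of $(j,j)$, and $\langle\cdot\rangle$ denotes the average over $j$.

**Part 1.** The update $T_0$ of the first model is affine. By (3),

$$\sigma v_j''=\sigma v'_{j+1}+mv'_j+v'_{j-1}-(k-1)v_j.$$

Let $\omega=e^{i\phi}$ with $\phi=2\pi/n$, and put $\hat v=\sum_j\omega^{-j}v_j$. The characteristic roots $z,z'$ of $\hat v$ solve

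$$\sigma z+\frac{k-1}z=\sigma\omega+m+\omega^{-1}.$$

At $\phi=0$ the roots are $1$ and $(k-1)/(k+1)$. Expanding the first gives

$$z=1+\frac{ik}2\,\phi+\frac{(k-1)k^2-2(k+2)}8\,\phi^2+O(\phi^3).$$

The coefficient of $\phi^2$ is positive for $k\ge3$. Fix $n$ so large that $\operatorname{Re}z>1$. Then $|z'|<1$, since $zz'=(k-1)/(k+1)$.

The affine function $\ell(\theta)=\hat v(T_0\theta)-z'\hat v(\theta)$ satisfies

$$\ell(T_0\theta)=z\,\ell(\theta),\qquad \ell(0)=-(1+z)\epsilon/\sigma\ne0.$$

So $\ell(\theta^t)=(1-q+qz)^t\ell(0)$ grows exponentially for every $q\in(0,1]$. The corresponding function with $z$ and $z'$ exchanged stays bounded. Their difference is $(z-z')\hat v$, so $|\hat v|$ grows exponentially.

The mean $\langle v\rangle$ has the roots for $\phi=0$, so it is bounded. Finally,

$$B_t\ge\max_jv_j\ge\langle v\rangle+\frac{|\hat v|}{2n},$$

which proves the first part.

**Part 2.** Put $W_j=f_j+\sigma\alpha_j+\beta_j$ and $G_j=\max_i(ms_i-[i\ne j])$. In the second model,

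$$u(H_j)=u(L_j)=y_j:=\frac{W_j+G_j}\sigma,\qquad u(S_i)=\frac{ms_i+\max_j(W_j-[i\ne j])}\sigma.$$

Let $\mathcal R$ be the open set on which $\max W-\min W<1$ and $m(\max s-\min s)<1$. On $\mathcal R$ we have $T=T_0$.

*The run is bounded, uniformly in $q\in(0,\frac12]$.* Up to bounded terms and terms independent of $j$, the undamped update is

$$\beta_{j+1}\leftarrow\beta_j/\sigma,\qquad \alpha_j\leftarrow\alpha_{j+1}-k\beta_{j+1}/\sigma,\qquad s_j\leftarrow(m/\sigma-1)s_j.$$

Take $\beta$, $\alpha$ and $s$ in this order. Each nonconstant Fourier coefficient $\xi$ obeys $\xi\leftarrow(1-q+q\mu)\xi+O(q)$, for some fixed $\mu\ne1$ with $|\mu|\le1$. Since

$$|1-q+q\mu|^2\le1-q(1-q)|1-\mu|^2,$$

these coefficients are uniformly bounded.

The means satisfy $\langle\alpha\rangle=\langle\beta\rangle$ at all times, and

$$\langle\alpha\rangle\leftarrow(1-2q)\langle\alpha\rangle+q\langle y\rangle,\qquad \langle s\rangle\leftarrow(1-2q)\langle s\rangle+q\langle u(S)\rangle.$$

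Both $\langle y\rangle$ and $\langle u(S)\rangle$ lie between $\langle v\rangle$ and $\langle v\rangle+O(1)$, where

$$\sigma\langle v\rangle=\langle f\rangle+(k+2)\langle\alpha\rangle+(k-2)\langle s\rangle.$$

So each step multiplies $\max(|\langle\alpha\rangle|,|\langle s\rangle|)$ by at most $1-2q/\sigma$, and adds $O(q)$. This proves boundedness, and one finite $M$ serves all $q\in(0,\frac12]$. The same recurrences give, by induction,

$$\langle\alpha\rangle\ge-\epsilon/2,\qquad\langle s\rangle\ge-\epsilon/2,\qquad\langle v\rangle\ge-\epsilon. \tag{9}$$

*For all but countably many $q$, the run is outside $\mathcal R$ infinitely often.* Suppose it stays in $\mathcal R$ from time $t$ on. Each later step multiplies $\ell$ by $1-q+qz$, so boundedness forces $\ell(\theta^t)=0$. Once the maximizing patterns of the first $t$ steps are fixed, $\ell(\theta^t)$ is a polynomial in $q$ with constant term $\ell(0)\ne0$. There are countably many such polynomials, each with finitely many roots. From now on, $q$ is not one of these roots.

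*The run does not converge.* It suffices to show that every fixed point lies in $\mathcal R$. At a fixed point, all $y_j$ have a common value $y$, and $2s_j=u(S_j)\le y$. Hence $G_j\le my/2$. Since $u(S_j)\ge v_j$,

$$0\le y-2s_j\le\frac{G_j-ms_j}\sigma\le\frac m{2\sigma}(y-2s_j).$$

Thus $s_j=y/2$ for all $j$. Then $G$ and $W$ are constant as well, so the point lies in $\mathcal R$.

*The run has $\limsup B_t>0$.* Suppose not. We have $v_j\le B_t$ and $s_j^{t+1}\le(1-2q)s_j^t+qB_t$, so eventually $v_j\le\epsilon$ and $s_j\le\epsilon$ for all $j$. By (9), this gives $|v_j|,|s_j|\le2n\epsilon$. Hence $|W_j|=|\sigma v_j-ms_j|\le4kn\epsilon$. For $\epsilon<1/(8kn)$ the run then stays in $\mathcal R$, a contradiction. ∎

### E Proof of Theorem 4

Fix a compensation. Call a state of a variable *top* if some maximizer of $u$ uses it. Group the variables into classes connected by relaxed constraints. Since $u_p=u_{\bar p}$, the variables in a class have the same top states. At those states, $\theta_p+\theta_{\bar p}=u^\star$.

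Let $\Lambda_X(s)$ be the sum of $\theta_p-u^\star/2$ over the ports of variable $X$ with state $s$. For a top state $s$, these numbers sum to zero over a class. Moreover,

$$B=\max_{\mathbf x}\Big[f(\mathbf x)+\sum_X\Lambda_X(x_X)\Big],$$

with the same maximizers as $u$.

Restrict each $\Lambda_X$ to top states. Let $\Lambda^\star$ be the sum of their maxima, and let $o$ be the largest of their ranges. Setting each variable to its best top state gives $B\ge\Lambda^\star-\Delta$. Some maximizer of $u$ sets a variable of range $o$ to its worst top state, which gives $B\le\Lambda^\star-o$. Hence $o\le\Delta$.

In a class of $N$ variables, evaluate all the $\Lambda_X$ at a top state that is best for one of them. The values sum to zero, so the class contributes at most $(N-1)o$ to $\Lambda^\star$. The class has at least $N-1$ constraints, so $\Lambda^\star\le ko$. Therefore $B\le(k-1)o\le(k-1)\Delta$.

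For equality, take binary variables with relaxed constraints $X_i\equiv Y_i$ for $1\le i\le k$. Let $\mathbf x^\circ$ set every $X_i$ to $1$ and every $Y_i$ to $0$. Put $f(\mathbf x^\circ)=-\Delta$, and $f=0$ elsewhere, so that $\mathsf{map}^\star=\mathsf{r\text{-}map}^\star=0$. With $w=(k-1)\Delta/(\sigma-k)$, set

$$\theta(X_i=s)=\frac w2+\Delta s,\qquad\theta(Y_i=s)=\frac w2-\Delta s.$$

The maximum of $u$ is $w$. It is attained at $\mathbf x^\circ$ and at every assignment that differs from it in one variable. These assignments use every port, so $u_p=w=\theta_p+\theta_{\bar p}$ for all $p$. This is a compensation with $B=(k-1)\Delta$. ∎
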